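# Twice-Universal Batch Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add-constant predictors trained on $n$ batches of length $\ell$ have batch regret of order $1/n$ for both memoryless and Markov sources, but each class has its own predictor. We determine the cost of using a single predictor, as $\ell\to\infty$, for binary sources with transition probabilities bounded away from zero and one. A predictor that matches the known memoryless regret up to $O(1/(n\ell))$ has worst-case regret at least $(1-o(1))\frac{\log\ell}{n+1}$ on first-order Markov sources, and this value is attained. For stationary sources, no predictor has the optimal leading constant for two different orders. Nevertheless, one predictor is within a relative error $\exp(-(\gamma_n+o(1))2^m)$ of the optimal constant at every order $m$, the limit in $\ell$ being taken before the limit in $m$. We find the best possible exponent $\gamma_n$ in closed form. For tree sources, the worst-case relative error cannot vanish.

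## I. Introduction

A predictor is rarely told how much memory its source has. A language model, for instance, is trained in the same way whether its data depend on one past symbol or on many. In classical universal prediction, this ignorance is cheap: a mixture over all Markov orders adds only a constant to a regret that grows logarithmically. Predictors that adapt to both the order and the parameters are called *twice universal* [4].

Bondaschi and Gastpar [1] proposed the following measure for predictors that are first trained and then tested.

**Definition 1 ([1]).** Let the training batches $\boldsymbol X^n=(\boldsymbol X^{(1)},\dots,\boldsymbol X^{(n)})$ and the test batch $Y^\ell$ be independent sequences of $\ell$ bits from a source $p_\theta$. The *batch regret* of a predictor $\hat p$ is
$$R(\hat p,\theta)=\mathbb E\log\frac{p_\theta(Y^\ell)}{\hat p(Y^\ell\mid \boldsymbol X^n)}.$$

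They show that an add-constant predictor has regret $\frac12\log(1+\frac1n)+o(\frac1{n\ell})$ on memoryless sources away from the boundary. With a second predictor, they obtain regret $O(1/n)$ on first-order Markov sources with transition probabilities bounded away from zero. These regrets do not grow, so there is no leading term to absorb the cost of choosing between the two predictors.

This paper determines how far such guarantees can be combined, for binary sources with transition probabilities in $[\delta,1-\delta]$. We first show that the guarantees of [1] are incompatible: keeping the memoryless one multiplies the Markov regret by a factor of order $\log\ell$.

We then ask only for the optimal leading constants as $\ell\to\infty$, over stationary sources of every order. This is also impossible, but the unavoidable error at order $m$ is only $\exp(-(\gamma_n+o(1))2^m)$ as $m\to\infty$, where
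$$\gamma_n=J(u_n),\qquad J(u)=\frac{u-\log(1+u)}2,\qquad u_n=(n+1)\log\Big(1+\frac1n\Big).\tag{1}$$
The exponent decreases from $\gamma_1=0.258\ldots$ to $\gamma_\infty=0.153\ldots$, where $u_\infty=1$.

*Notation.* Logarithms are natural, and $0<\delta<\frac12$ is fixed. We write $t=n\ell$ and $h=\log(1+\frac1n)$. The binary divergence is $\mathrm{kl}(a,b)$, and $[x]$ is the point of $[\delta,1-\delta]$ closest to $x$. Constants $C,c>0$ do not depend on $n$, $\ell$ or the source. Predictors may depend on $n$ and $\ell$.

The history $H_j=(\boldsymbol X^n,Y^{j-1})$ contains $t_j=t+j-1$ symbols. Let $\theta_j$ and $\hat p_j$ be the probabilities that the source and the predictor give to $Y_j=1$ after $H_j$. By the chain rule,
$$R(\hat p,\theta)=\sum_{j=1}^\ell\mathbb E\,\mathrm{kl}(\theta_j,\hat p_j).\tag{2}$$

### A. Related work

Lower bounds and sharper expansions for batch regret appear in [2], [3]. In particular, [2] finds the leading coefficients for first-order sources. These results treat one class at a time. Twice universality is studied without training data in [4], [5], and for individual data in [6].

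The conflict between doing well on a submodel and on a larger model is classical in statistics [7]–[9]. Bickel [7] found a logarithmic trade-off for estimating a normal mean. The factor $1/(n+1)$ has a counterpart in the sparse Gaussian prediction problem of Mukherjee and Johnstone [10]. Section II is the batch Markov form of this phenomenon, and its change of measure follows the idea of Brown and Low [8].

Section III uses James–Stein shrinkage [11] with thresholds on blocks, as in [12], [13]. It writes predictive regret as an integral of quadratic risks, as in [14]. In the Gaussian model, the positive-part estimator with constant $2(d-2)$, which is minimax [15], already attains the exponent $\gamma_\infty$. To our knowledge, the matching converse and the exponents for finite $n$ are new even in that model.

### B. Overview

Section II gives the trade-off between the two classes of [1]. Section III treats sources of unknown order and tree sources. The longer estimates are in the Appendix.

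## II. Memoryless and first-order Markov sources

Let $\mathcal P_0$ be the class of memoryless sources with $\theta\in[\delta,1-\delta]$. Let $\mathcal P_1$ be the class of first-order sources with any initial probability $p_1\in[0,1]$, and with $p=p(1|0)$ and $q=p(0|1)$ in $[\delta,1-\delta]$. As in [1], we split (2) into the initial distribution regret $R_1$, which is the term $j=1$, and the transition regret $R_{\rm T}$, which is the rest.

Let $f_j=(N+1)/(t_j+2)$, where $N$ is the number of ones in $H_j$. Uniformly on $\mathcal P_0$, this predictor satisfies [2, Theorem 4]
$$R(f,\theta)=\frac h2+O\Big(\frac1{nt}\Big).\tag{3}$$
This is the sum of the one-step expansions $\mathbb E\,\mathrm{kl}(\theta,f_j)=\frac1{2t_j}+O(t^{-2})$.

For a context $\omega\in\{0,1\}^M$, let $N_{\omega x}$ count the occurrences of $\omega x$ inside the batches of $H_j$. Put
$$N_\omega=N_{\omega0}+N_{\omega1},\qquad g_j(\omega)=\frac{N_{\omega1}+1}{N_\omega+2}.$$
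We use two elementary facts, proved in the Appendix.

**Lemma 1.** For every $\eta>0$ there is $C$ such that, for all $a,a',b'\in[0,1]$ and $b\in[\delta,1-\delta]$,
$$\mathrm{kl}(a,b)\le(1+\eta)\,\mathrm{kl}(a',b')+C(a-a')^2+C(b-b')^2 .$$

**Lemma 2.** Fix $M$. For sources of order $M$ with transition probabilities $\theta(\omega)\in[\delta,1-\delta]$ and any initial law, every absolute moment of $\sqrt t\,(g_j(\omega)-\theta(\omega))$ is bounded, uniformly in the source, $n$, $j$ and large $\ell$.

In this section $\ell\to\infty$, the number of batches $n=n(\ell)\ge1$ is arbitrary, and $L=L(\ell)$ measures the precision required on the memoryless class:
$$\max_{\mathcal P_0}R(\hat p,\theta)\le\frac h2+O\Big(\frac{e^{-L}}n\Big).\tag{4}$$
The guarantee of [1, Theorem 1] implies (4) with $L=\log\ell$, and (3) implies it with $L=\log t$.

**Theorem 1.** Let $L\to\infty$ and $L\le\log t$. Every predictor satisfying (4) has
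$$\max_{\mathcal P_1}R_{\rm T}(\hat p,\theta)\ge(1-o(1))\frac L{n+1}.$$
If $L=o(n)$, the same lower bound holds for $\max_{\mathcal P_1}R_1(\hat p,\theta)$.

*Proof.* We first show that (4) forces $\hat p$ to be close to $f$. Take $[a,b]\subset(\delta,1-\delta)$ with $a<b$, and the prior $w(\theta)\propto(\theta-a)^2(b-\theta)^2$ on it. Let $\mathbb E_0$ refer to a memoryless source with $\theta\sim w$, and let $\bar\theta_j=\mathbb E_0[\theta\mid H_j]$. Integration by parts gives
$$(t_j+2)(\bar\theta_j-f_j)=\mathbb E_0\Big[\theta(1-\theta)\frac{w'(\theta)}{w(\theta)}\,\Big|\,H_j\Big].$$
Since $\int w'^2/w<\infty$, we get $\mathbb E_0(\bar\theta_j-f_j)^2\le C/t^2$. Moreover, $f_j\in[\delta,1-\delta]$ except with probability $Ce^{-ct}$, and always $\mathrm{kl}(\bar\theta_j,f_j)\le\log(t_j+2)$. Hence $\mathbb E_0\,\mathrm{kl}(\bar\theta_j,f_j)\le C/t^2$.

Every predictor satisfies
$$\mathbb E_0\,\mathrm{kl}(\theta,\hat p_j)=\mathbb E_0\,\mathrm{kl}(\theta,\bar\theta_j)+\mathbb E_0\,\mathrm{kl}(\bar\theta_j,\hat p_j).$$
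Subtract the same identity for $f$ and sum over $j$. By (3), (4) and $\ell/t^2\le e^{-L}/n$, we obtain $\sum_j\mathbb E_0\,\mathrm{kl}(\bar\theta_j,\hat p_j)\le Ce^{-L}/n$. Pinsker's inequality then gives
$$\sum_{j=1}^\ell\mathbb E_0(\hat p_j-f_j)^2\le\frac{Ce^{-L}}n.\tag{5}$$

Fix a small $\eta>0$. Pair each $\theta$ with the stationary chain
$$p(1|x)=\theta+\lambda(x-\theta),\qquad \lambda^2=\frac{2(1-2\eta)L}{t+\ell}.$$
Its stationary probability of a one is $\theta$, and it lies in $\mathcal P_1$ for large $\ell$. Let $\mathbb E_1$ refer to this chain, with $\theta\sim w$. Let $A_j$ be the event that the log-likelihood ratio of $H_j$, between the chain and the memoryless source $\theta$, is at most $(1-\eta)L$.

Under the chain, a transition out of $x$ adds to this ratio a term of size $O(\lambda)$ with conditional mean
$$\mathrm{kl}(p(1|x),\theta)=(1+O(\lambda))\frac{\lambda^2(x-\theta)^2}{2\theta(1-\theta)}.\tag{6}$$
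By the law of large numbers, these means sum to at most $(1-2\eta+o_P(1))L$. The remaining martingale has variance $O(L)$. Thus $\mathbb P_1(A_j)\to1$ uniformly in $j$.

By Lemma 1,
$$(1+\eta)\,\mathrm{kl}(\theta_j,\hat p_j)\ge \mathbf 1_{A_j}\big\{\mathrm{kl}(\theta_j,\theta)-C(\hat p_j-f_j)^2-C(f_j-\theta)^2\big\}.\tag{7}$$
Apply $\mathbb E_1$ and sum over $j\ge2$. By (6), the first term gives
$$(1-o(1))\frac{\ell\lambda^2}2=(1-2\eta-o(1))\frac L{n+1}.$$
By a change of measure on $A_j$ and (5), the second term costs at most $Ce^{-\eta L}/n$. The third costs $O(1/n)$, since $\mathbb E_1(f_j-\theta)^2=O(1/t)$. Letting $\eta\to0$ proves the bound on $R_{\rm T}$.

For $R_1$, keep the memoryless transitions and take $p_1>\theta$ with $\mathrm{kl}(p_1,\theta)=(1-2\eta)L/n$. The log-likelihood ratio of $H_1$ has mean $(1-2\eta)L$ and variance $O(L)$, so again $\mathbb P_1(A_1)\to1$. Also,
$$\mathbb E_1(f_1-\theta)^2=O\big(1/t+(p_1-\theta)^2/\ell^2\big)=o(L/n).$$
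Now apply (5) and (7) with $j=1$. ∎

In the regime $\ell=O(n)$ of [1], a predictor that meets the memoryless guarantee therefore misses both Markov guarantees, [1, Theorems 3 and 5], by a factor of order at least $\log\ell$.

*Remark.* It is suggested in [1] that all $\ell$ coordinates could be used to estimate $p_1$. Suppose that a predictor gains the full factor $\ell$ in this way, even only on $\mathcal P_0$, so that $R_1=O(1/(n\ell))$ there. Then the term $j=1$ of (5) obeys the stated bound with $L=\log\ell$, and this is all that the last step of the proof uses. If $\log\ell=o(n)$, its worst-case $R_1$ over $\mathcal P_1$ is at least $(1-o(1))\frac{\log\ell}n$.

Theorem 1 is tight, even for the sum $R_1+R_{\rm T}$.

**Theorem 2.** Let $L\to\infty$ and $L\le\log t$. There is a predictor satisfying (4) such that
$$\max_{\mathcal P_1}R(\hat p,\theta)\le(1+o(1))\frac L{n+1}.$$

*Proof.* See the Appendix. ∎

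## III. Markov sources of unknown order

In this section all sources are stationary. As $\ell\to\infty$, either $n$ is fixed or $n=n(\ell)\to\infty$. We denote the second case by $n=\infty$.

A source of order at most $M$ is a function $\theta:\{0,1\}^M\to[\delta,1-\delta]$, which gives the probability of a one after each context. For $m\le M$, let $V_m$ be the $2^m$-dimensional space of real functions of the last $m$ symbols. For a subspace $V\supseteq V_0$, define the *excess* of a predictor as
$$e(V)=\limsup_{\ell\to\infty}\ \frac2h\max_{\theta\in V}R(\hat p,\theta)-\dim V,\qquad e_m=e(V_m),$$
where the maximum is over the sources in $V$. Each parameter costs $h/2$, so the excess counts the parameters paid for unnecessarily. Lemmas 3 and 4 below show in particular that $e_m\ge0$, and that $e_m=0$ is attainable when $m$ is known.

We first reduce the problem to a Gaussian one. With $j=\lceil y\ell\rceil$, equation (2) reads
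$$\frac2hR(\hat p,\theta)=\int_0^1 2t_j\,\mathbb E\,\mathrm{kl}(\theta_j,\hat p_j)\,\frac{\ell}{ht_j}\,dy.\tag{8}$$
The weight $\ell/(ht_j)$ is bounded and converges to a probability density in $y$, while $t_j/t\to s=1+y/n$. Let $\nu$ be the resulting law of $s$, and let $S=1+1/n$. For finite $n$, the law $\nu$ has density $1/(hs)$ on $[1,S]$. For $n=\infty$, it is the point mass at $S=1$. In both cases,
$$\int s\,\nu(ds)=S/u_n.\tag{9}$$

If $\pi_\theta$ is the stationary law of the context, the Fisher inner product is
$$\langle v,v'\rangle_\theta=\sum_\omega\frac{\pi_\theta(\omega)\,v(\omega)v'(\omega)}{\theta(\omega)(1-\theta(\omega))}.$$
We write $V\ominus V'$ for the orthogonal complement of $V'$ in $V$, and $\xi$ for a standard Gaussian vector. For a finite measure $\Pi$, let
$$b_s(\Pi)=\inf_T\int\mathbb E\,\big|T(\sqrt s\,v+\xi)-\sqrt s\,v\big|^2\,\Pi(dv).$$

**Lemma 3.** Use the inner product at $\theta\equiv\frac12$. Let $V^1,\dots,V^k$ be subspaces between $V_m$ and $V_M$. Let $\Pi_i$ be a measure on $V^i\ominus V_m$ with finite mass $w_i>0$ and finite second moment. Then every predictor satisfies
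$$\sum_iw_i\big(e(V^i)+\dim V^i-2^m\big)\ge\int b_s\Big(\sum_i\Pi_i\Big)\,\nu(ds).$$

For achievability, we estimate the mean $\mu$ of $Z\sim N(\mu,I_d)$ by $Z-\varphi(Z)$. A *rule* is either $\varphi=0$ or, for $d\ge3$ and $u>0$,
$$\varphi(z)=\begin{cases}z,&|z|^2<(1+u)d,\\[2pt] (d-2)\,z/|z|^2,&\text{otherwise.}\end{cases}\tag{10}$$
Let $r(A)$ be its mean squared error when $|\mu|^2=A$, and let
$$\bar r=\max\Big\{d,\ \sup_A\int r(sA)\,\nu(ds)\Big\}.$$

**Lemma 4.** Take orders $m_0<\dots<m_I$ and, for $1\le i\le I$, a rule $\varphi_i$ in dimension $d_i=2^{m_i}-2^{m_{i-1}}$. There is a predictor such that, for all $0\le k\le I$,
$$e_{m_k}\le\sum_{1\le i\le k}(\bar r_i-d_i)+\sum_{i>k}r_i(0).$$

Both lemmas are proved in the Appendix. The next one shows how high the threshold in (10) can be set.

**Lemma 5.** Let $\rho\ge0$ and $1/n<u<(1+\rho)u_n$. For all large $d$, the rule (10) satisfies
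$$\bar r\le(1+\rho)d,\qquad r(0)\le(1+u)\,d\,e^{-dJ(u)}.$$

*Proof.* We have $r(0)\le\mathbb E[\chi_d^2;\ \chi_d^2\ge(1+u)d]=d\,\mathbb P(\chi^2_{d+2}\ge(1+u)d)$. The Chernoff bound with parameter $u/(2+2u)$ gives the second claim.

The James–Stein estimator has risk $d-(d-2)^2\,\mathbb E|Z|^{-2}$ [11]. If $A\ge4(1+u)d$, projecting $Z$ on $\mu$ shows that the first case of (10) has probability at most $e^{-A/8}$. By Jensen's inequality, for such $A$ and large $d$,
$$r(A)\le d-\frac{(d-2)^2}{d+A}+Ae^{-A/8}\le d.$$

By compactness, it remains to treat sequences with $d\to\infty$ and $A/d\to a<\infty$. Then $|Z|^2/d\to1+a$ and $\langle Z,\mu\rangle/d\to a$ in probability. The loss divided by $d$ tends to $a$ in the first case of (10), and to $a/(1+a)$ in the second. It is bounded by $2(|Z|^2+A)/d$, so it is uniformly integrable. Hence
$$\limsup\frac{r(A)}d\le\psi(a)=\begin{cases}a,&a\le u,\\ a/(1+a),&a>u.\end{cases}$$
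By the reverse Fatou lemma, it suffices to show that $F(a)=\int\psi(sa)\,\nu(ds)<1+\rho$ for every finite $a$.

If $a>u$, then $F(a)<1$. If $a\le u/S$, then (9) gives $F(a)\le u/u_n<1+\rho$. For finite $n$ and $u/S\le a\le u$,
$$hF(a)=u-a+\log\frac{1+Sa}{1+u}.$$
Its derivative is at most $-1+S/(1+u)<0$, so $F(a)\le F(u/S)$. ∎

We can now give the trade-off between any two orders.

**Theorem 3.** Let $m<m'$, $d=2^{m'}-2^m$ and $\rho\ge0$. Let $E(m,m',\rho)$ be the infimum of $e_m$ over all predictors with $e_{m'}\le\rho d$. Then:

1. $E(m,m',\rho)>0$.
2. $E(0,1,0)=1$.
3. For fixed $\rho$, as $d\to\infty$,
$$\log E(m,m',\rho)=-d\,J\big((1+\rho)u_n\big)+o(d).$$

*Proof.* Apply Lemma 3 to $V_m$, with mass $K$ at the origin, and to $V_{m'}$, with the law $N(0,aI_d)$ on $V_{m'}\ominus V_m$. Put $v=sa$. Under the two components, the observation $Z$ has laws $N(0,I_d)$ and $N(0,(1+v)I_d)$. Denote their expectations by $\mathbb E_0$ and $\mathbb E_1$, and their likelihood ratio by
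$$\Lambda=(1+v)^{-d/2}\exp\frac{v|Z|^2}{2(1+v)}.$$
The posterior mean is $\frac{\Lambda}{K+\Lambda}\cdot\frac{v}{1+v}Z$. Therefore
$$Ke_m+e_{m'}+d\ge\int B(sa)\,\nu(ds),\tag{11}$$
where
$$\begin{aligned}B(v)&=dv-\Big(\frac v{1+v}\Big)^2\,\mathbb E_1\frac{|Z|^2\Lambda}{K+\Lambda}\\ &=\frac{dv}{1+v}+K\Big(\frac v{1+v}\Big)^2\,\mathbb E_0\frac{|Z|^2\Lambda}{K+\Lambda}.\end{aligned}\tag{12}$$

For part 1, fix $a>1+\rho$. As $K\to\infty$, $B(v)$ increases to $dv$. So the right side of (11) exceeds $(1+\rho)d$ for some finite $K$.

For part 2, we have $d=1$ and $\Lambda\ge(1+v)^{-1/2}$, so
$$B(v)\ge\frac v{1+v}+\Big(\frac v{1+v}\Big)^2\frac K{1+K\sqrt{1+v}}.\tag{13}$$
Take $K=a^{-3/4}$ and let $a\to\infty$. If $e_1=0$, then (11) gives $Ke_0\ge-1/a+(1-o(1))K$, so $e_0\ge1$. Lemma 4 with $\varphi_1=0$ attains this value.

For the converse in part 3, fix $u>(1+\rho)u_n$ and $\eta>0$. Take $a=u/S$ and $K=e^{d(J(u)+\eta)}$. Under $\mathbb E_1$ we have $|Z|^2=(1+v)\chi_d^2$. Since $v\le u$,
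$$\log\Lambda=dJ(v)+\frac v2(\chi_d^2-d)\le dJ(u)+\frac u2|\chi_d^2-d|.$$
Thus $\Lambda/K\to0$ in probability, and the first line of (12) gives $B(v)=dv-o(d)$, uniformly in $s$. By (9) and (11),
$$Ke_m\ge d\,\big(u/u_n-1-\rho-o(1)\big)\ge1$$
for large $d$. Now let $\eta\to0$ and $u\downarrow(1+\rho)u_n$.

Achievability follows from Lemma 4 for the orders $m,m'$ and from Lemma 5, letting $u\uparrow(1+\rho)u_n$. ∎

By part 2, optimality for first-order sources doubles the worst-case memoryless regret. By part 3, optimality for a high order is almost free on memoryless sources. The small excesses can also be achieved for all orders at once.

**Theorem 4.** There is a predictor, not depending on $m$ or $\delta$, whose excesses are all finite and satisfy
$$e_m\le\exp\big(-(\gamma_n-o(1))2^m\big)\qquad\text{as }m\to\infty.$$
Conversely, every predictor with $e_m=o(2^m)$ satisfies $e_m\ge\exp(-(\gamma_n+o(1))2^m)$.

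*Proof.* For the converse, fix $\rho>0$. For large $m$ we have $e_{m+1}\le\rho2^m$, so $e_m\ge E(m,m+1,\rho)$. Apply Theorem 3 and let $\rho\to0$.

For achievability, take $m_i=i$, so that $d_i=2^{i-1}$. Use $\varphi_i=0$ for the first few indices. For the others use (10), with $u$ increasing to $u_n$ slowly enough that Lemma 5 applies with $\rho=0$. Then $\bar r_i=d_i$ for all $i$, and
$$\varepsilon_m:=\sum_{i>m}r_i(0)\le\exp\big(-(\gamma_n-o(1))2^m\big).$$
For each $M\ge1$, apply Lemma 4 to the orders $0,\dots,M$, with $1/(M+2)$ in place of $\delta$. For $\ell\ge\ell_M$, the resulting predictor has $\frac2hR\le2^m+\varepsilon_m+1/M$ on all these sources of order $m\le M$. Take $\ell_M$ strictly increasing, and use the $M$-th predictor when $\ell_M\le\ell<\ell_{M+1}$. ∎

*Remark.* For finite $n$ we have $u_n>1$, so the rule (10) with $u$ close to $u_n$ is not minimax at a single position. It is minimax over the whole batch because dependence that lies just below the threshold after training crosses it during the test batch. This is the reason why $\gamma_n>\gamma_\infty$.

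Theorem 4 relies on the large gaps in dimension between consecutive orders, and it fails for the tree sources of [5]. For $\mathcal B\subseteq\{0,1\}^m$, let $V_{\mathcal B}$ consist of the functions that depend on the last $m$ symbols and, when these form a context in $\mathcal B$, on one more symbol. This tree model has $2^m+|\mathcal B|$ parameters.

**Theorem 5.** For every predictor and every $m$, there is a set $\mathcal B$ such that
$$e(V_{\mathcal B})\ge\frac{2^m}{30}\ge\frac{\dim V_{\mathcal B}}{60}.$$

*Proof.* The space $V_{m+1}\ominus V_m$ has an orthonormal basis with one vector for each context of length $m$. The vectors indexed by $\mathcal B$ span $V_{\mathcal B}\ominus V_m$. Choose $\mathcal B$ uniformly at random, and give these vectors independent $N(0,15)$ coefficients. This is a product prior, so Lemma 3 yields
$$\mathbb E\big[e(V_{\mathcal B})+|\mathcal B|\big]\ge2^{m-1}\int B(15s)\,\nu(ds),$$
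where $B$ is given by (12) with $d=K=1$. For $15\le v\le30$, inequality (13) gives
$$B(v)\ge\frac{15}{16}+\frac{(15/16)^2}{1+\sqrt{31}}>\frac{16}{15}.$$
Subtracting $\mathbb E|\mathcal B|=2^{m-1}$ proves the claim. ∎

The best constant in Theorem 5 remains open. So does the case where the order of the source grows with $\ell$, which the results of this section do not cover.

## Appendix

### A. Proofs of Lemmas 1 and 2

For Lemma 1, write $\mathrm{kl}(a,b)=(a-b)^2\kappa(a,b)$, where $\kappa$ is positive and continuous on $[0,1]\times(0,1)$. Let $x=(a-a')^2+(b-b')^2$. If $x$ is below a small constant, then $\kappa(a,b)\le\sqrt{1+\eta}\,\kappa(a',b')$. The claim then follows from $(a-b)^2\le\sqrt{1+\eta}\,(a'-b')^2+Cx$ and the boundedness of $\kappa(a,b)$. Otherwise, $\mathrm{kl}(a,b)\le\log(1/\delta)\le Cx$.

For Lemma 2, let $D_\omega=N_{\omega1}-\theta(\omega)N_\omega$, so that
$$g_j(\omega)-\theta(\omega)=\frac{D_\omega+1-2\theta(\omega)}{N_\omega+2}.\tag{14}$$
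The variable $D_\omega$ is a sum of at most $2t$ bounded martingale differences. By Azuma's inequality, $D_\omega/\sqrt t$ has bounded moments.

Cut each training batch into blocks of $M+1$ symbols and discard its first block. Each remaining block starts with $\omega$ with conditional probability at least $\delta^M$. Hence $N_\omega\ge ct$ except with probability $e^{-ct}$. On the exceptional event, (14) is at most one in absolute value. ∎

### B. Proof of Theorem 2

Fix $0<\eta<1$ and put $L'=(1+\eta)^2L$. Let $\bar x$ be the fraction of training batches that start with a one. With $M=1$, define a Markov predictor by $\tilde p_1=(n\bar x+1)/(n+2)$ and $\tilde p_j=[g_j(Y_{j-1})]$ for $j\ge2$. Let
$$G_j=n\,\mathrm{kl}(\bar x,[f_j])+\frac{t_j}2\big(g_j(1)-g_j(0)\big)^2 .$$
We predict with $\tilde p_j$ if $G_j>L'$, and with $[f_j]$ otherwise.

*Memoryless sources.* Clipping does not increase the regret of $f$. For each finite $r$, the $L^r$ norm of $\mathrm{kl}(\theta,\tilde p_j)$ is $O(1/t)$ for $j\ge2$, by Lemma 2. It is $O(1/n)$ for $j=1$, by Hoeffding's inequality and the bound $\mathrm{kl}(\theta,\tilde p_1)\le\log(n+2)$. We will show that, uniformly in $j$ and $\theta$,
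$$\mathbb P(G_j>L')\le e^{-(1+\eta-o(1))L}.\tag{15}$$
Hölder's inequality with large $r$ then gives $R(\hat p,\theta)\le R(f,\theta)+e^{-L}/n$ for large $\ell$. Together with (3), this is (4).

By Azuma's inequality, there is an event $\mathcal E$ of probability at least $1-Ce^{-2L}$ on which $|f_j-\theta|\le C\sqrt{L/t}$ and $|D_0|,|D_1|\le C\sqrt{tL}$. On $\mathcal E$ we have $N_1=(1+o(1))\theta t_j$ and $N_0=(1+o(1))(1-\theta)t_j$. Put
$$Q=\frac{D_1}\theta-\frac{D_0}{1-\theta},\qquad X=(1+\eta)\,n\,\mathrm{kl}(\bar x,\theta).$$
By Lemma 1 and (14), on $\mathcal E$,
$$G_j\le X+\frac{Q^2}{2t_j}+o(L).$$
The Chernoff bound gives $\mathbb P(X\ge x)\le2e^{-x/(1+\eta)}$.

Given the first symbols of the training batches, $Q$ is a martingale with bounded increments. Its predictable variance is $(1+o(1))t_j$ on $\mathcal E$. Freedman's inequality [16] bounds by $2\exp(-y^2/(2v+Cy))$ the probability that $|Q|\ge y$ and that this variance is at most $v$. Hence, for large $\ell$ and $0\le x\le L'$,
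$$\mathbb P\big(Q^2/(2t_j)\ge x,\ \mathcal E\mid\bar x\big)\le2e^{-x/(1+\eta)}.$$
Splitting according to the integer part of $X$ gives
$$\mathbb P\big(X+Q^2/(2t_j)\ge x,\ \mathcal E\big)\le C(1+x)e^{-x/(1+\eta)}.$$
Taking $x=L'-o(L)$ proves (15).

*Markov sources.* The predictor $\tilde p$ has regret $O(1/n)$. For $j\ge2$ this follows from Lemma 2. For $j=1$, bound the divergence by the $\chi^2$ divergence and use $\mathbb E\frac1{n\bar x+1}\le\frac1{(n+1)p_1}$, with its analogue for zeros. It remains to bound the loss on the events $\{G_j\le L'\}$.

Let $\pi=p/(p+q)\in[\delta,1-\delta]$ and $\lambda=1-p-q$, and set
$$a=\mathrm{kl}(p_1,\pi)\le\log\frac1\delta,\qquad \Gamma_j=na+\frac{t_j\lambda^2}2.$$
Since $|\lambda|\le1-2\delta$, the variance of $f_j$ is $O(1/t)$, and its mean is within $O(|p_1-\pi|/\ell+1/t)$ of $\pi$. Therefore $([f_j]-\pi)^2\le Ca/\ell^2+U_j$, where $U_j\ge0$ and $\mathbb EU_j\le C/t$. Lemmas 1 and 2 now give, for large $\ell$,
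$$\mathrm{kl}(\theta_j,[f_j])\le(1+\eta)\,\mathrm{kl}(\theta_j,\pi)+Ca/\ell^2+CU_j,\tag{16}$$
$$\Gamma_j\le(1+2\eta)G_j+W_j,\qquad W_j\ge0,\quad\mathbb EW_j\le C.\tag{17}$$
In (17), a term $Cna/\ell^2$ has been absorbed into the left side.

The terms $U_j$ contribute $O(1/n)$ in total. For the other two terms of (16), put $L''=(1+3\eta)L'$ and split the positions in two groups.

If $\Gamma_j>L''$, then (17) and Markov's inequality give $\mathbb P(G_j\le L')\le C/\Gamma_j$. The two terms are at most $C\Gamma_j/n$ for $j=1$, and at most $C\Gamma_j/t$ for $j\ge2$. These positions contribute $O(1/n)$.

The remaining positions, if any, form an initial segment $1,\dots,k$ with $\Gamma_k\le L''$. In this case $\lambda^2=O(L/t)=o(1)$ and $a=O(L/n)$. Use (6) with $\pi$ in place of $\theta$, together with $|\mathbb P(Y_i=1)-\pi|\le|\lambda|^{i-1}$. These positions then contribute at most
$$(1+\eta)\Big(a+\frac{(k-1)\lambda^2}2\Big)+o\Big(\frac Ln\Big).$$
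Since $(n+1)(k-1)\le t_k$,
$$a+\frac{(k-1)\lambda^2}2\le\frac{\Gamma_k+a}{n+1}\le\frac{L''+\log(1/\delta)}{n+1}.$$
The total regret is thus at most $\big((1+\eta)^3(1+3\eta)+o(1)\big)\frac L{n+1}$, uniformly on $\mathcal P_1$. Letting $\eta\to0$ slowly enough with $\ell$ proves the theorem. ∎

### C. Proofs of Lemmas 3 and 4

Both proofs use the following limit. Fix $y\in(0,1]$ and $j=\lceil y\ell\rceil$, and let the source $\theta=\theta^{(\ell)}$ converge to $\theta^*$. Let $\omega_j$ be the last $M$ symbols of $H_j$, and let $\Delta_j=\sqrt{t_j}\,(g_j-\theta)$. Then
$$(\Delta_j,\omega_j)\Rightarrow(\xi,\omega^*),\tag{18}$$
where $\xi$ is standard Gaussian for $\langle\cdot,\cdot\rangle_{\theta^*}$, and $\omega^*\sim\pi_{\theta^*}$ is independent of $\xi$.

To see this, note that each context is reached in $M$ steps with probability at least $\delta^M$. The context chain therefore mixes at a uniform geometric rate, and $N_\omega/t_j\to\pi_{\theta^*}(\omega)$ in probability. The martingales $D_\omega$ are orthogonal, with bounded increments and predictable variances $N_\omega\theta(\omega)(1-\theta(\omega))$. The martingale central limit theorem and (14) give $\Delta_j\Rightarrow\xi$. Finally, deleting the last $\lfloor\ell^{1/4}\rfloor$ symbols of $H_j$ changes $\Delta_j$ by $o_P(1)$. Given the remaining symbols, the law of $\omega_j$ tends to $\pi_{\theta^*}$, which gives the independence.

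*Proof of Lemma 3.* Take $\theta^*\equiv\frac12$. Under $\theta^*$, a Taylor expansion shows that the likelihood ratio of $H_j$ for the source $\theta^*+v/\sqrt t$ is
$$\Lambda_j(v)=\exp\Big(\sqrt s\,\langle v,\Delta_j\rangle-\frac s2|v|^2+o_P(1)\Big),$$
uniformly for bounded $v$. The initial contexts of the $n+1$ batches have independent centered scores, so they contribute only $O_P(\sqrt{n/t})$ to the exponent.

Let $\Pi$ be a finite measure with compact support. By Pinsker's inequality, the $\Pi$-integral of $2t_j\,\mathbb E\,\mathrm{kl}(\theta_j,\hat p_j)$ over these sources is at least
$$\frac{4t_j}t\ \mathbb E_{\theta^*}\min_{z\in\mathbb R}\int\big(v(\omega_j)-z\big)^2\Lambda_j(v)\,\Pi(dv).$$
Here $|v|^2=4\cdot2^{-M}\sum_\omega v(\omega)^2$ and $\omega^*$ is uniform. By (18) and Fatou's lemma, the lower limit of this expression is at least $b_s(\Pi)$. Applying Fatou's lemma in (8) gives
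$$\liminf_{\ell\to\infty}\frac2h\int R\big(\hat p,\theta^*+v/\sqrt t\big)\,\Pi(dv)\ge\int b_s(\Pi)\,\nu(ds).\tag{19}$$

Now let $\Pi$ be the product of $N(0,\sigma^2I)$ on $V_m$ with $\sum_i\Pi_i$, restricted to a ball. The left side of (19) is at most $\sum_iw_i(e(V^i)+\dim V^i)$. As the ball grows, the Gaussian posterior means converge pointwise, so Fatou's lemma removes the restriction on the right side. For the unrestricted product,
$$b_s(\Pi)=2^m\frac{s\sigma^2}{1+s\sigma^2}\sum_iw_i+b_s\Big(\sum_i\Pi_i\Big).$$
Letting $\sigma\to\infty$ proves the lemma. ∎

*Proof of Lemma 4.* Let $M=m_I$. For $j\le M$, predict according to the stationary source with parameter $[g_j]$, clipped coordinatewise. Its conditional probabilities lie in $[\delta,1-\delta]$ and are Lipschitz in the parameter. By Lemma 2, these positions cost $O(1/t)$.

For $j>M$, let $P_i^\theta$ be the orthogonal projection on $V_{m_i}\ominus V_{m_{i-1}}$ for $\langle\cdot,\cdot\rangle_\theta$. With $\operatorname{dist}$ denoting Euclidean distance, set
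$$Z_i=\sqrt{t_j}\,P_i^{[g_j]}g_j,\qquad \alpha_i=\big(1-t^{1/4}\operatorname{dist}(g_j,V_{m_{i-1}})\big)_+ .$$
The predictor is
$$\hat p_j=\big[\hat\theta(\omega_j)\big],\qquad \hat\theta=g_j-\frac1{\sqrt{t_j}}\sum_i\alpha_i\,\varphi_i(Z_i),$$
where $\varphi_i$ uses the norm at $[g_j]$. The factor $\alpha_i$ turns shrinkage off when the error in the estimated projection could matter. Each $\varphi_i$ is bounded, so $\sqrt{t_j}(\hat\theta-\theta)$ has uniformly bounded moments by Lemma 2.

Take a sequence of sources $\theta\in V_{m_k}$ along which the upper limit defining $e_{m_k}$ is attained. Pass to a subsequence on which $\theta\to\theta^*$ and, for every $i$:

- $t^{1/4}\operatorname{dist}(\theta,V_{m_{i-1}})$ converges in $[0,\infty]$;
- $\sqrt t\,P_i^\theta\theta$ converges to a vector $\mu_i$, or its norm diverges, in which case we write $|\mu_i|=\infty$.

Since $g_j-\theta=O_P(t^{-1/2})$, each $\alpha_i$ converges in probability to a constant $\alpha_i^*\in[0,1]$ that does not depend on $y$.

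Suppose that $\alpha_i^*>0$, so that $\operatorname{dist}(\theta,V_{m_{i-1}})=O(t^{-1/4})$. The projections $P_i^{[g_j]}$ and $P_i^\theta$ both vanish on $V_{m_{i-1}}$. They differ by $O_P(t^{-1/2})$, because they are smooth in the parameter. Hence
$$Z_i=\sqrt{t_j}\,P_i^\theta\theta+P_i^{\theta^*}\Delta_j+o_P(1).$$
If $|\mu_i|=\infty$, then $\varphi_i(Z_i)\to0$ in probability. Otherwise $Z_i\Rightarrow\sqrt s\,\mu_i+P_i^{\theta^*}\xi$, and $\varphi_i$ is almost surely continuous at this limit.

By (18), the scaled error $\sqrt{t_j}(\hat\theta-\theta)$ thus converges in law, jointly with $\omega_j$, to the vector
$$\xi-\sum_i\alpha_i^*\,\varphi_i\big(\sqrt s\,\mu_i+P_i^{\theta^*}\xi\big),$$
which is independent of $\omega^*$. Terms with $|\mu_i|=\infty$ are omitted from the sum.

Clipping reduces the error in each coordinate. On $[\delta,1-\delta]^2$, we have $\mathrm{kl}(a,b)=(1+O(|a-b|))\frac{(a-b)^2}{2a(1-a)}$. Uniform integrability, orthogonality of the blocks and convexity of the squared norm therefore give
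$$\limsup\ 2t_j\,\mathbb E\,\mathrm{kl}(\theta_j,\hat p_j)\le2^{m_0}+\sum_i\Big((1-\alpha_i^*)d_i+\alpha_i^*\,r_i\big(s|\mu_i|^2\big)\Big),$$
with $r_i(\infty)=d_i$.

The integrand of (8) is bounded, so the reverse Fatou lemma lets us integrate this bound against $\nu$. Each term with $i\le k$ contributes at most $\bar r_i$. For $i>k$ we have $\theta\in V_{m_{i-1}}$, so $\alpha_i^*=1$ and $\mu_i=0$, and the term equals $r_i(0)$. Subtracting $2^{m_k}=2^{m_0}+\sum_{1\le i\le k}d_i$ completes the proof. ∎
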